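# Assortment Optimization with Repeated Exposures and Unknown Patience Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the cascade multinomial logit model when the platform knows neither the patience costs, nor the distribution of the patience budget, nor the attractions of the products. It can only show feasible assortments and observe where consumers buy or leave. Let $N$ be the number of product–exposure pairs. We prove that $N^{\Theta(\epsilon^{-1}\log(1/\epsilon))}$ consumers are necessary and sufficient to find an $\epsilon$-optimal assortment. If repetition never makes a product more attractive or cheaper to browse, the answer is $N^{\Theta(1/\epsilon)}$. Both upper bounds hold for every patience distribution and any number of stages, and are attained in polynomial time for fixed $\epsilon$. If the hazard rate of the budget varies by a bounded factor, a number of consumers polynomial in both $N$ and $1/\epsilon$ suffices.

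## 1. Introduction

We ask how many consumers a platform must observe before it can optimize the *cascade multinomial logit* (C-MNL) model of Tang and Yuan (2020). In that model a consumer browses products stage by stage, a product may appear repeatedly, and each appearance uses up part of a random patience budget. Tang and Yuan take all parameters as input. They obtain an approximation ratio of at most $1/8$, in time exponential in the number of stages, and leave open the cases of many stages and of general exposure-dependent costs.

A patience cost, however, is a mental effort that no platform records. It affects the data only through an unknown, possibly discontinuous, function of a sum of costs, and in general it cannot be identified. We give three results on optimizing without it.

1. We give an **approximation scheme that needs no behavioral parameters** beyond an upper bound on the attractions (Theorem 1). It allows any number of stages, any patience distribution, and costs and attractions that vary arbitrarily across exposures.

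2. We prove **matching lower bounds** (Theorem 2). The optimal exponent of $N$ is $\Theta(1/\epsilon)$ in the setting of Tang and Yuan. It is $\Theta(\epsilon^{-1}\log(1/\epsilon))$ once repetition may increase attraction. In the former setting, the minimax regret over $T$ consumers is $\Theta(T\log N/\log T)$ for $N\le T\le 2^{\sqrt N}$.

3. We identify a **fully polynomial case** for the sample size: budgets whose hazard rate varies by a bounded factor (Theorem 3).

The main tool is a short list of feasible experiments that either refutes a conjectured cost vector or certifies that it overlooks no good assortment.

**Related Works.** The sequential logit model with impatient consumers is due to Gao et al. (2021), who count patience in stages. Regret of order $\sqrt T$, up to logarithms, is known for single-stage MNL (Agrawal et al. 2019). Chen et al. (2020) obtain this rate, relative to an approximation algorithm, for ranking with an unknown attention span when every product uses one unit of attention.

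Messana et al. (2024) propose a learn-and-optimize method for knapsack constraints hidden behind noiseless membership oracles, and prove an $\Omega(n^{1/\epsilon})$ query lower bound. Theorem 2(a) is the counterpart of that bound. In our problem the observations are noisy, experiments must be feasible, and many nested budgets matter at once.

We borrow several techniques. Learning threshold functions by the ellipsoid method goes back to Maass and Turán (1994), and replacing equivalence queries by test sets to Hegedűs (1995). Keeping one representative per rounded partial sum is standard for knapsack problems, and Gopalan et al. (2010) use related branching programs for learning.

## 2. Cascade Multinomial Logit Model and Problem Formulation

### 2.1. Cascade Multinomial Logit Model

There are $n$ products and $m$ stages. Product $i$ has revenue $r_i\in[0,1]$. Its $k$-th exposure has attraction $\beta_{i,k}\in[0,\Lambda]$ and patience cost $c_{i,k}\ge0$, where $\Lambda\ge1$. The patience budget $B\in[0,\infty)$ is independent of the utilities, and $F(q)=\Pr[B\ge q]$. A consumer who has not purchased enters the next stage if and only if the cost of all that she has browsed is at most $B$.

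#### 2.1.1. Feasible Assortment

A feasible assortment $\mathbf x$ shows at most $d$ distinct products in each stage, and shows each product at most $w\le m$ times. Let $N=nw\ge2$. Since empty stages can be deleted, we assume $m\le N$.

A *bundle* $(i,k)$ stands for the first $k\ge1$ exposures of product $i$. It has size $k$ and cost $c_{i,1}+\dots+c_{i,k}$. For a set $S$ of bundles, we write $\operatorname{size}(S)$, $c(S)$ and $\beta(S)$ for the totals, and $|S|$ for the number of bundles. Let $S_t=S_t(\mathbf x)$ be the set, with at most one bundle per product, that describes stages $1,\dots,t$.

A *profile* is a set of bundles of distinct products, each of size at most $m-1$, with total size at most $(m-1)d$. Thus $S_0,\dots,S_{m-1}$ are profiles. Conversely, every profile equals $S_{m-1}(\mathbf x)$ for some feasible $\mathbf x$: list its exposures product by product and deal them cyclically to the first $m-1$ stages.

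#### 2.1.2. Choice Probabilities and Expected Revenue

Let $V_t=\beta(S_t)$, and let $R_t$ be the sum of $r_i\beta_{i,k}$ over the exposures in stage $t$. The *reachability* of stage $t$ is $F(c(S_{t-1}))$. The consumer enters stage $t$ with probability $F(c(S_{t-1}))/(1+V_{t-1})$. She enters it and buys nothing there with probability $F(c(S_{t-1}))/(1+V_t)$. As in Tang and Yuan (2020), the expected revenue is

$$f(\mathbf x)=\sum_{t=1}^m\frac{F(c(S_{t-1}))\,R_t}{(1+V_{t-1})(1+V_t)}.\tag{1}$$

We will often use $R_t\le V_t-V_{t-1}$ and

$$\frac{V_t-V_{t-1}}{(1+V_{t-1})(1+V_t)}=\frac1{1+V_{t-1}}-\frac1{1+V_t}.\tag{2}$$

### 2.2. Two Assumptions

Tang and Yuan work under the following conditions. We use them only where we say so.

**Assumption 1.** $F(q+q')\le F(q)F(q')$ for all $q,q'\ge0$.

**Assumption 2.** For each $i$, $\beta_{i,k}$ is nonincreasing in $k$ and $c_{i,k}$ is nondecreasing in $k$.

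### 2.3. Problem Formulation

The platform knows $n,m,d,w,r$ and $\Lambda$, but not $c$, $F$ or $\beta$. Consumers are independent. The platform shows each one an adaptively chosen feasible assortment, and observes which stages she enters and what she buys. Let $\mathrm{OPT}=\max_{\mathbf x}f(\mathbf x)$.

> **P.0** Using as few consumers as possible, find a feasible $\mathbf x$ with $f(\mathbf x)$ close to $\mathrm{OPT}$.

## 3. Technical Lemmas

Throughout, $\epsilon,\delta\in(0,1/3]$.

### 3.1. What Experiments Reveal

Given estimates $\hat\beta$, let $\hat f$ denote (1) with $\hat\beta$ in place of $\beta$.

**Lemma 1.** *For $\eta\in(0,1)$, $\mathrm{poly}(N,\Lambda,1/\eta)\log(1/\delta)$ consumers yield estimates $\hat\beta$ with the following properties, with probability at least $1-\delta$.*

*(a) $|\hat f(\mathbf x)-f(\mathbf x)|\le\eta$ for all $\mathbf x$.*

*(b) For any profile $S$, a further $\mathrm{poly}(N,\Lambda,1/\eta)\log(1/\delta')$ consumers yield $\hat F(S)\in[0,1]$ within $\eta$ of $F(c(S))$, with probability at least $1-\delta'$.*

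*Under Assumption 2 we can take $\hat\beta_{i,k}$ nonincreasing in $k$.*

*Proof:* Let $\theta=\eta/(3N^2)$ and $F_{i,k}=F(c_{i,1}+\dots+c_{i,k-1})$. We first obtain $\hat\beta_{i,k}\in[0,\Lambda]$ with

$$F_{i,k}\,|\hat\beta_{i,k}-\beta_{i,k}|\le\theta.\tag{3}$$

Show product $i$ alone in stages $1,\dots,w$. Let $p_k$ be the probability of entering stage $k$, and $p_k'$ the probability of entering it without buying there. Then $1+\sum_{j\le k}\beta_{i,j}=\prod_{j\le k}p_j/p_j'$. Substitute empirical frequencies, take differences and clip to $[0,\Lambda]$, using $0$ if the result is undefined.

If $F_{i,k}<\theta/\Lambda$, then (3) is automatic. Otherwise all probabilities involved are at least $\theta/(\Lambda(1+N\Lambda))$, and Hoeffding's inequality gives (3). Under Assumption 2, taking running minima in $k$ preserves (3), because $F_{i,k}$ is nonincreasing in $k$.

Every exposure in stages $1,\dots,t$ has $F_{i,k}\ge F(c(S_{t-1}))$. The partial derivatives of $R/((1+V)(1+V'))$ are at most $1$ in absolute value when $0\le R\le V'$ and $V\ge0$. So each term of (1) changes by at most $3N\theta$, which proves (a).

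For (b), display $S$ in the first $m-1$ stages. Multiply the frequency of entering stage $m$ by $1+\hat\beta(S)$. The bias is at most $N\theta$ by (3). Apply Hoeffding's inequality and clip to $[0,1]$. $\Box$

We next turn these estimates into exact linear inequalities. Fix a positive integer $K$ and $\rho\in(0,1)$, and let $\tau=1/(2n^2)$. Let $\lambda_\ell=(1-\epsilon)^\ell$, and let $L$ be the least integer with $\lambda_L\le\rho$.

**Definition 1.** A *reading* of a profile $S$ is one of three statements about costs $c$ and a threshold $b$:

- LOW: $c(S)<b$.
- HIGH: $c(S)>b$.
- NEAR: $|c(S)-b|<\tau\,c(S\setminus E)$ for every $E\subseteq S$ with $|E|\le2K$.

Call a number *critical* if it equals $c(E)$ or $c(E)+(1+\tau)^uc(e)$. Here $E$ is a profile with $|E|\le2K$, $e$ is a bundle, and $u$ is an integer with $0\le u\le1+\log_{1+\tau}n$. Let $C=N^{O(K)}$ be an upper bound on the number of critical values, and put

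$$Q=\lceil3LC/\delta\rceil,\qquad \eta=\epsilon\rho/(10Q).$$

For each level $\ell=1,\dots,L$, place $Q$ disjoint closed windows of length $4\eta$ inside $(\lambda_{\ell+1},\lambda_\ell)$. Choose one uniformly at random, and let $\phi_\ell$ be its center. To *read $S$ at level $\ell$*, obtain $\hat F(S)$. Report LOW if $\hat F(S)>\phi_\ell+\eta$, HIGH if $\hat F(S)<\phi_\ell-\eta$, and NEAR otherwise.

**Lemma 2.** *With probability at least $1-\delta/3$ over the windows, there are $b_1,\dots,b_L>0$ such that, whenever $|\hat F(S)-F(c(S))|\le\eta$:*

*(a) the reading of $S$ at level $\ell$ is true of $(c,b_\ell)$;*

*(b) if $F(c(S))\ge\lambda_\ell$, then $c(S)<b_\ell$;*

*(c) if the reading is not HIGH, then $F(c(S))\ge\lambda_{\ell+1}$.*

*Proof:* The image under $F$ of a critical number lies in at most one window. So with the stated probability, none of the intervals $I_\ell=\{q\ge0:|F(q)-\phi_\ell|\le2\eta\}$ contains a critical number.

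Let $b=\max\{q:F(q)\ge\phi_\ell\}$, which exists because $F$ is left-continuous and tends to $0$. Then LOW implies $c(S)\le b$, and HIGH implies $c(S)>b$. If $I_\ell$ is nonempty, then $b$ lies in its closure.

A NEAR reading implies $c(S)\in I_\ell$. Take any profile with this property, and any $E\subseteq S$ with $|E|\le2K$. Since $c(E)$ is critical, $c(S\setminus E)>0$. If $e$ is the costliest bundle of $S\setminus E$, then $c(e)\le c(S\setminus E)\le nc(e)$. Hence $c(S)$, and with it all of $I_\ell$, lies strictly between two critical numbers $c(E)+y$ and $c(E)+(1+\tau)y$. Therefore $|c(S)-b|\le\tau y<\tau c(S\setminus E)$.

Let $b_\ell$ exceed $b$ by so little that these finitely many strict inequalities survive. This proves (a). Parts (b) and (c) follow from the position of the window. $\Box$

### 3.2. Certifying a Conjectured Cost Vector

Let $a=(a_{i,k})>0$ be conjectured costs and $h>0$ a conjectured threshold. We construct a family $\mathcal T(a,h)$ of profiles to be tested. It contains

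**(T1)** every profile with at most $2K$ bundles.

Now fix a profile $E$ with $|E|=2K$. Put $\sigma=\min_{e\in E}a(e)$ and $\gamma=\sigma/(2n)$. A bundle $e$ is *light* if $a(e)\le\sigma$ and its product does not occur in $E$. The *signature* of a profile $X$ of light bundles is

$$\Big(\operatorname{size}(X),\ \sum_{e\in X}\lfloor n\,a(e)/\gamma\rfloor\Big).$$

There are polynomially many signatures, and profiles with equal signatures have $a$-values within $\gamma$. For any set $I$ of products, dynamic programming finds one *$I$-representative* for each signature attainable with products in $I$.

A *piece* is a profile consisting of an $I$-representative, for an initial or final interval $I$ of $\{1,\dots,n\}$, and at most $K$ further light bundles. For every $E$ and every ordered pair of pieces $X,X'$, we add the following tests.

**(T2)** Add $E\cup X\cup X'$ if it is a profile.

**(T3)** Let $I$ consist of the products absent from $E\cup X\cup X'$. Look for an $I$-representative $Z$ such that $E\cup X\cup Z$ and $E\cup X'\cup Z$ are profiles and

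$$a(E\cup X'\cup Z)\le h-\gamma,\qquad a(E\cup X\cup Z)\ge h+\gamma.\tag{4}$$

If there is one, add these two profiles.

The family $\mathcal T(a,h)$ has $N^{O(K)}$ members and is built with $N^{O(K)}$ arithmetic operations.

**Lemma 3.** *Let $K\ge2$. Suppose every member of $\mathcal T(a,h)$ has a reading that is true of both $(c,b)$ and $(a,h)$. Then every profile $S$ with $c(S)<b$ satisfies*

$$a(S)\le h+\frac{10}{K}\,a(S\setminus G)\quad\text{for all }G\subseteq S\text{ with }|G|\le K.\tag{5}$$

*Proof:* If $|S|\le2K$, then NEAR is impossible, as we may take $E=S$ in Definition 1. So the reading is LOW and $a(S)<h$.

Otherwise let $E$ consist of the $2K$ bundles of $S$ with the largest $a$-values, and put $s=a(S\setminus E)$. By the first case, $a(E)<h$. Since $a(S\setminus G)\ge K\sigma+s$, it suffices to derive a contradiction from

$$a(S)>h+10\sigma+2s/K.\tag{6}$$

Every test $W$ built from $E$ in (T2) or (T3) has $\tau a(W\setminus E)\le\gamma$. If $|a(W)-h|\ge\gamma$, its reading therefore cannot be NEAR. Thus

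$$|a(W)-h|\ge\gamma\ \Longrightarrow\ c(W)-b\text{ has the same strict sign as }a(W)-h.\tag{7}$$

We will replace $S$, a few bundles at a time, by a tested profile that violates (7).

*Step 1: reserving small bundles.* By (6), $s>10\sigma$. Take bundles of $S\setminus E$ in increasing order of $a$ until their total first reaches $3\sigma$. Call them the *tail*, and call the rest of $S\setminus E$ the *body*. The tail has $a$-value at most $4\sigma$. Its largest bundle has $a$-value $y\ge3\sigma/n\ge5\gamma$, and every body bundle has $a$-value at least $y$.

Split $\{1,\dots,n\}$ into a left and a right interval, at the first index where the left part of the tail reaches $\sigma$. Each side then holds tail bundles of total $a$-value at least $\sigma$.

*Step 2: compressing the body.* Cut the left body, in increasing order of product index, into blocks $A_1,A_2,\dots$ of $K$ bundles. The last block may be smaller. Ignore it if it has only one bundle. Let $i_j$ be the last product of $A_j$.

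Put $P_0=\emptyset$ and $X_j=P_{j-1}\cup A_j$. Remove from $X_j$ the two bundles of $A_j$ with the smallest $a$-values, and let $P_j$ be the $\{1,\dots,i_j\}$-representative of the result. Inductively,

$$\operatorname{size}(P_j)\le\operatorname{size}(X_j)\le\operatorname{size}(A_1\cup\dots\cup A_j),$$

so $X_j$ and $P_j$ are pieces. Moreover,

$$a(X_j)-a(P_j)\ge2y-\gamma\ge y+4\gamma.\tag{8}$$

This loss is at most $2a(A_j)/K+\gamma$ for a full block, and at most $2\sigma+\gamma$ for a smaller one. Treat the right body symmetrically, in decreasing order of index. The losses on both sides, the ignored bundles and the tail together amount to at most

$$2s/K+4\sigma+n\gamma+4\sigma<a(S)-h-2\gamma,\tag{9}$$

where we used (6).

*Step 3: compression lowers the true cost.* We prove by induction that $c(P_j)\le c(A_1\cup\dots\cup A_j)$. It is enough to show $c(P_j)<c(X_j)$.

The induction hypothesis gives $c(E\cup X_j)\le c(S)<b$. Since $E\cup X_j$ is tested in (T2), (7) gives $a(E\cup X_j)<h+\gamma$. By (8), $a(E\cup P_j)<h-2\gamma$.

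Start with $Z=\emptyset$. Scan the original body bundles outside $A_1\cup\dots\cup A_j$, and then the right tail. Add each to $Z$ if $a(E\cup P_j\cup Z)$ stays at most $h-2\gamma$. All scanned products have index above $i_j$. Together with the size bound in Step 2, this shows that $E\cup X_j\cup Z$ and $E\cup P_j\cup Z$ are profiles.

We claim that $a(E\cup X_j\cup Z)\ge h+2\gamma$. If no bundle is refused, this follows from (9). Otherwise some tail bundle is refused, because refusing a body bundle leaves room less than $\sigma$, which cannot hold the right tail. Then $a(E\cup P_j\cup Z)>h-2\gamma-y$, and the claim follows from (8).

The representative with the signature of $Z$ therefore satisfies (4) for the pair $(X_j,P_j)$, so the search in (T3) succeeds. Applying (7) to the two profiles it adds gives $c(P_j)<c(X_j)$. The same argument applies to the right body, using the original left body and left tail.

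*Step 4.* Let $P$ and $P'$ be the final representatives on the two sides. The profile $E\cup P\cup P'$ is tested in (T2). Its true cost is at most $c(S)<b$, while its $a$-value exceeds $h+2\gamma$ by (9). This contradicts (7). $\Box$

### 3.3. Removing the Excess

Inequality (5) permits a small excess over $h$. We must remove it from many prefixes of an assortment at once.

**Lemma 4.** *Suppose that either*

*(i) $K=\lceil20\epsilon^{-1}\ln(1/\epsilon)\rceil$, or*

*(ii) $K=\lceil20/\epsilon\rceil$, $a_{i,k}$ is nondecreasing in $k$, and $\hat\beta_{i,k}$ is nonincreasing in $k$.*

*From any assortment $\mathbf x$ we can delete exposures at random to obtain $\mathbf x'$ with the following properties. No surviving exposure loses attraction. Whenever $S_{t-1}(\mathbf x)$ satisfies (5) for a threshold $h$, each exposure in stage $t$ has probability at least $1-2\epsilon$ of surviving with $a(S_{t-1}(\mathbf x'))\le h$.*

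*Proof:* Write $S=S_{t-1}(\mathbf x)$. If $|S|\le K$, then (5) with $G=S$ gives $a(S)\le h$, and only survival is at issue. So assume $|S|>K$.

(i) Delete each product entirely, independently with probability $\epsilon$. Let $G$ consist of the $K$ bundles of $S$ with the largest $a$-values, and let $\sigma$ be the least of these values. Put

$$\mu=\sum_{e\in S}\min\{a(e),\sigma\}=K\sigma+a(S\setminus G).$$

By (5), the excess is at most $10\mu/K\le\epsilon\mu/2$. By the Chernoff bound, less than $\epsilon\mu/2$ is deleted with probability at most $e^{-\epsilon\mu/(8\sigma)}\le e^{-\epsilon K/8}\le\epsilon$. A union bound finishes this case.

(ii) Process the exposures of $\mathbf x$ in display order, maintaining a *top set* of the $K$ exposures with the largest $a_{i,k}$ so far. Give the first $K$ exposures distinct *primary colors*. An exposure that later enters the top set inherits the primary color of the one it displaces. An exposure that is displaced, or fails to enter, receives whichever of $K$ *secondary colors* currently has the least total $a$-value.

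Choose ten primary and ten secondary colors uniformly at random, and delete every exposure that ever carries a chosen color. Each exposure is deleted with probability at most $20/K\le\epsilon$.

After stage $t-1$, let $\sigma$ be the least value in the top set and $s$ the total value outside it. The top set contains each primary color once, so it loses at least $10\sigma$. The other exposures have values at most $\sigma$, so the secondary totals differ by at most $\sigma$. Each is therefore at least $s/K-\sigma$. In all, at least $10s/K$ is deleted.

This covers the excess, by (5) with $G$ the set of bundles meeting the top set. Finally, surviving exposures can only move to smaller indices $k$. This neither raises their costs nor lowers their attractions. $\Box$

## 4. Approximate Solution

Given $a$ and thresholds $h_1,\dots,h_L$, let $\Phi(q)=\max\{\lambda_\ell:q\le h_\ell\}$, with $\max\emptyset=0$. Let $g(\mathbf x)$ denote (1) with $(a,\Phi,\hat\beta)$ in place of $(c,F,\beta)$. This defines a problem whose data are known.

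> **P.1** Maximize $g(\mathbf x)$ over feasible assortments.

We solve P.1 within a factor $1-\epsilon$ in Section 4.1. Our algorithm is called *Learning Assortments by Certifying Estimates* (LACE). It takes $K$ from Lemma 4(ii) if Assumption 2 is known to hold, and from Lemma 4(i) otherwise.

**Description of LACE.**

1. Draw the windows. Compute $\hat\beta$ by Lemma 1, with failure probability $\delta/3$. Start the ellipsoid method on the unit ball of $\mathbb R^{N+L}$.
2. Let $(a,h_1,\dots,h_L)$ be the current center. Check that all coordinates are positive and, under Assumption 2, that $a_{i,k}<a_{i,k+1}$. If a check fails, cut with that inequality and repeat this step.
3. Compute a $(1-\epsilon)$-approximate solution $\hat{\mathbf x}$ of P.1.
4. At each level $\ell$, read every member of $\mathcal T(a,h_\ell)$, and also $S_0(\hat{\mathbf x}),\dots,S_{m-1}(\hat{\mathbf x})$.
5. If a reading at some level $\ell$ is false of $(a,h_\ell)$, cut with one of its violated inequalities and go to step 2. Otherwise return $\hat{\mathbf x}$.

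**Theorem 1.** *For every instance, an assortment with $f(\mathbf x)\ge(1-\epsilon)\mathrm{OPT}-\delta$ can be found with probability at least $1-\delta$ using*

$$N^{O(\epsilon^{-1}\log(1/\epsilon))}\,\mathrm{poly}(\Lambda/\delta)$$

*consumers. Under Assumption 2, $N^{O(1/\epsilon)}\mathrm{poly}(\Lambda/\delta)$ consumers suffice. For fixed $\epsilon$ and $\delta$, the running time is polynomial in $N$, $\Lambda$ and the input length.*

*Under both assumptions, the running time is also polynomial in $1/\delta$. If in addition $\beta$ is known, the guarantee becomes $f(\mathbf x)\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof:* Run LACE with $\rho=\delta/2$. Suppose that the conclusions of Lemmas 1 and 2 hold and that every estimate $\hat F$ is accurate.

*Termination.* Consider the inequalities in step 2, together with all inequalities from Definition 1 that hold at $(c,b_1,\dots,b_L)$. Every cut belongs to this finite system. Its inequalities are strict and homogeneous, with integer coefficients of size $O(n^2)$ after scaling. It is feasible: replace $c_{i,k}$ by $c_{i,k}+k\xi$ for a small $\xi>0$.

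By scaling and Cramer's rule, it has a solution of norm $2^{\mathrm{poly}(N,L)}$ with every slack at least $1$. So its solutions inside the unit ball contain a ball of radius $2^{-\mathrm{poly}(N,L)}$. The central-cut ellipsoid method can retain such a ball for only $\mathrm{poly}(N,L)$ iterations, and its centers have polynomial encoding length (Grötschel et al. 1988, Theorem 3.2.1).

Hence LACE returns within that many iterations, and we abort any run that takes longer. There are $N^{O(K)}\mathrm{poly}(L)$ readings. By Lemma 1(b), the stated number of consumers makes all of them accurate with probability at least $1-\delta/3$. The total failure probability is at most $\delta$.

*The output earns nearly its predicted revenue.* Suppose $\Phi(a(S_{t-1}(\hat{\mathbf x})))=\lambda_\ell$. Then $a(S_{t-1}(\hat{\mathbf x}))\le h_\ell$, so in the last iteration this profile was not read as HIGH at level $\ell$. Lemma 2(c) gives

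$$\hat f(\hat{\mathbf x})\ge(1-\epsilon)g(\hat{\mathbf x})\ge(1-\epsilon)^2\max_{\mathbf x}g(\mathbf x).\tag{10}$$

*No good assortment is overlooked.* Obtain $\mathbf x^\circ$ from an optimal assortment by emptying the stages of reachability below $\rho$. By (2), $f(\mathbf x^\circ)\ge\mathrm{OPT}-\rho$.

For a nonempty stage $t$ of $\mathbf x^\circ$, choose the least $\ell\ge1$ with $\lambda_\ell\le F(c(S_{t-1}))$. Then $\ell\le L$ and $\lambda_\ell\ge(1-\epsilon)F(c(S_{t-1}))$. By Lemmas 2 and 3, $S_{t-1}$ satisfies (5) for $h_\ell$. Apply Lemma 4 to $\mathbf x^\circ$. Deleting exposures cannot increase any denominator in (1), so

$$\max_{\mathbf x}g(\mathbf x)\ge\mathbb E[g(\mathbf x')]\ge(1-2\epsilon)(1-\epsilon)\hat f(\mathbf x^\circ).\tag{11}$$

By (10), (11) and Lemma 1(a), $f(\hat{\mathbf x})\ge(1-5\epsilon)f(\mathbf x^\circ)-2\eta$, and $2\eta\le\delta/2$. Rescaling $\epsilon$ gives the guarantee. The running time follows from Lemma 5 below.

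Under both assumptions, take $\rho=\epsilon$ instead, so that $L$ depends only on $\epsilon$. We use the argument of Tang and Yuan (2020, Lemma 3). If the discarded stages are shown by themselves, each of their terms in (1) grows by a factor of at least $1/\rho$. So they contributed at most $\rho\,\mathrm{OPT}$, and $f(\mathbf x^\circ)\ge(1-\rho)\mathrm{OPT}$. If $\beta$ is known, then $\hat f=f$ and no additive error remains. $\Box$

### 4.1. A Knapsack based Solution to P.1

**Lemma 5.** *For any nonnegative $a,\hat\beta$ and any step heights $\lambda_1>\dots>\lambda_L>0$, P.1 can be solved within a factor $1-\epsilon$ in time $N^{\mathrm{poly}(L/\epsilon)}$ times a polynomial in its encoding length.*

*Proof:* In this proof $V_t$ is computed from $\hat\beta$. Let $g^*>0$ be the optimal value, and fix an optimal assortment.

We first bound $V_t$. Call an exposure of product $i$ in stage $t$ *premium* if $r_i\Phi(a(S_{t-1}))>2g^*$. The premium exposures of a product come before its other exposures. Let $W$ be their total attraction over all products. Keeping only these exposures lowers no reachability, so it earns at least $2g^*W/(1+W)$ by (2). Hence $W\le1$. The same assortment then shows that the sum of $r_i\hat\beta_{i,k}\Phi(a(S_{t-1}))$ over premium exposures is at most $4g^*$.

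Consequently, the stages with $V_{t-1}\ge v$ contribute at most $4g^*/(1+v)^2+2g^*/(1+v)$. This is at most $\epsilon g^*$ for $v=6/\epsilon$. Delete these stages, and those with $\Phi(a(S_{t-1}))=0$.

Label each remaining stage $t$ by $(\ell,u,u')$. Here $\Phi(a(S_{t-1}))=\lambda_\ell$, and $u,u'$ are $1+V_{t-1}$ and $1+V_t$ rounded up to powers of $1+\epsilon$. Each coordinate is monotone in $t$, so equal labels form $O(L+\epsilon^{-2})$ intervals. Guess the intervals and their labels. Split each interval into two segments, the second being its last stage.

An *option* for a product specifies its number of exposures in each segment. This number is at most the segment's length, and the total is at most $w$. An exposure with label $(\ell,u,u')$ earns profit $r_i\hat\beta_{i,k}\lambda_\ell/(uu')$. Require each segment to hold at most $d$ times its length. For each interval with last stage $t$, also require

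$$a(S_{t-1})\le h_\ell,\qquad 1+V_{t-1}\le u,\qquad 1+V_t\le u'.$$

By dealing cyclically within segments, any feasible choice of options gives an assortment whose $g$-value is at least its profit. For the correct guess, the truncated optimum is feasible and has profit at least $(1-\epsilon)(1+\epsilon)^{-2}g^*$.

This is a multiple-choice knapsack problem with $D=O(L+\epsilon^{-2})$ packing constraints and $M=N^{O(D)}$ options. Such problems have a $(1-\epsilon)$-approximation in time $M^{O(D/\epsilon)}$ times a polynomial in the input length (Patt-Shamir and Rawitz 2012). Rescale $\epsilon$. $\Box$

## 5. Lower Bounds

**Theorem 2.** *There is a constant $\alpha>0$ such that the following holds for every small $\epsilon$ and infinitely many $N$. An algorithm that achieves $f(\mathbf x)\ge\mathrm{OPT}-\epsilon$ with probability at least $2/3$ needs, in the worst case,*

*(a) $N^{\alpha/\epsilon}$ consumers on instances satisfying both assumptions;*

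*(b) $N^{\alpha\epsilon^{-1}\log(1/\epsilon)}$ consumers on general instances.*

*This holds even if $\Lambda=1$, $F$ and $\beta$ are known, and computation is unlimited.*

*Proof:* In each part we start from a *null instance* and discount some costs of a random *hidden set* of products. We call certain assortments *revealing*. Each fixed assortment will be revealing with probability at most $n^{-p/4}$, for a parameter $p$. Every other assortment will be suboptimal and will produce the same feedback as in the null instance.

Couple the runs on the two instances. In the null run, the $T$ experiments and the output are independent of the hidden set. So, except with probability $(T+1)n^{-p/4}$, none is revealing and the runs coincide. Success thus requires $T+1\ge\frac23n^{p/4}$.

All revenues equal $1$. By (2), a consumer whose budget lets her see exactly $t$ stages contributes $\psi(V_t)$, where $\psi(V)=V/(1+V)$.

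**(a)** Let $p\le\sqrt n/4$, $d=w=1$, $m=p+1$ and $\beta_{i,1}=1/p$. Null costs are $1$. A uniformly random set of $p$ products is hidden, and these cost $1-1/(2p)$. The budget is uniform on $[p-\frac12,p-\frac14]$. Assumption 1 holds because $q+q'\le p-\frac14$ implies $F(\min\{q,q'\})=1$. Assumption 2 is vacuous.

An assortment is revealing if its first $p$ stages contain more than $p/2$ hidden products. This has probability at most $2^p(p/n)^{p/2}\le n^{-p/4}$. Under any other assortment, as in the null instance, the budget covers $p-1$ products and almost surely does not cover $p$. Its revenue is therefore at most $\psi(1)=1/2$.

Showing the hidden set followed by one more product earns $\psi(1+1/p)=1/2+1/(4p+2)$. Taking $p=\lfloor1/(8\epsilon)\rfloor$ proves (a).

**(b)** Divide the products equally among $u\ge4$ *types*, with $u$ even. Let $E_1,\dots,E_J$ be all sets of $u/2$ types, so that $J\ge6$. Put

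$$\nu=J^2,\quad p=u\nu/2,\quad d=2p,\quad m=w=J+1,\quad D=2pJ,\quad\Gamma=8Dp.$$

Hide $\nu$ uniformly random products of each type.

For $j\le J$, the $j$-th exposure of a product has attraction $1/(2pJ)$. Call it *heavy* if the product's type lies in $E_j$. A heavy exposure costs $\Gamma^j$, multiplied by $1-1/(2p)$ if the product is hidden. Any other $j$-th exposure costs $\Gamma^j/(8D)$. Exposure $J+1$ has attraction $1/(2p)$ and cost $\Gamma^{J+1}$.

For each $j\le J$, the budget equals $B_j=(p-\frac38)\Gamma^j$ with probability $1/(10J)$. Otherwise it equals $\Gamma^{J+1}$, which allows all stages to be seen.

Consider a prefix of at most $J$ stages, and compare its cost with $B_j$. An exposure of index above $j$ exceeds $B_j$ by itself. Suppose there is none. Then everything except the heavy $j$-th exposures costs at most $\Gamma^j/8$ in total, and the number of those heavy exposures decides the comparison:

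- With fewer than $p$, the prefix is within budget.
- With more than $p$, it is over budget.
- With exactly $p$, it is within budget if all are hidden, and over budget if at most $p/2$ are.

Call an assortment revealing if, for some $j$, such a prefix contains exactly $p$ heavy $j$-th exposures, more than half of them hidden. This has probability at most $J^22^p(2p/n)^{p/2}\le n^{-p/4}$ for large $n$. Other assortments give the null feedback.

As a benchmark, show all $2p$ hidden products in every stage. Budget $B_j$ then allows exactly $j+1$ stages. Also $V_t=t/J$ for $t\le J$ and $V_{J+1}=2$, which are the largest possible values. The benchmark earns at least $0.9\,\psi(2)=0.6$.

Now take an assortment that is not revealing. Call a product *full* if it appears in every stage. If no product is full, the revenue is at most $\psi(7/6)<0.54$. Otherwise budget $B_j$ allows at most $j+1$ stages, so no budget contributes more than in the benchmark. We use $\psi'\ge1/9$ on $[0,2]$ and distinguish two cases.

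*Case 1: $c(S_j)>B_j$ for some $j$.* Budget $B_j$ then allows at most $j$ stages. The loss is at least $\frac1{10J}\cdot\frac1{9J}=\frac1{90\nu}$.

*Case 2: $c(S_j)\le B_j$ for all $j$.* Then at most $p-1$ full products have their type in any one $E_j$. Define the *deficit* of a type as $\nu$ minus its number of full products. Every set of $u/2$ types has total deficit at least $1$. In particular, one of the $u/2$ smallest deficits is positive, so each of the other $u/2$ deficits is at least $1$.

Thus fewer than $2p-u/2$ products are full, and $V_{J+1}\le2-\frac{u}{4p}(1-\frac1J)\le2-\frac5{12\nu}$. The most patient consumers account for a loss of at least $\frac9{10}\cdot\frac19\cdot\frac5{12\nu}=\frac1{24\nu}$.

In all cases the loss is at least $1/(90\nu)$. Choose the largest even $u$ with $1/(90\nu)>\epsilon$. Raising $u$ by two multiplies $\nu$ by at most $16$, so $\nu=\Theta(1/\epsilon)$. Since $\nu\le4^u$, we have $p=\Omega(\epsilon^{-1}\log(1/\epsilon))$. Finally, $n\ge\sqrt N$ for large $n$. $\Box$

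The *regret* of a policy over $T$ consumers is $T\cdot\mathrm{OPT}$ minus its expected total revenue.

**Corollary 1.** *Consider instances with $nw\le N$ and $\Lambda=1$ that satisfy Assumption 2, with or without Assumption 1. For large $N$ and $N\le T\le2^{\sqrt N}$, the minimax regret is $\Theta(T\log N/\log T)$.*

*Proof:* With $\delta=\epsilon$, Theorem 1 uses at most $N^{C_0/\epsilon}$ consumers for a constant $C_0$. Put $\epsilon=2C_0\log N/\log T$. If $\epsilon>1/3$, the upper bound is trivial. Otherwise, learning and then committing has regret at most $\sqrt T+3\epsilon T$.

For the lower bound, use construction (a) with $n=N$ and $p=\lceil4\log(2T)/\log N\rceil$, which is at most $\sqrt N/4$ for large $N$. With probability at least $1/2$, no assortment shown is revealing. So the regret is at least $T/(8p+4)$. $\Box$

## 6. Patience with a Bounded Hazard Rate

Both lower bounds hide cost differences in intervals where $F$ is flat. Two-sided bounds on the hazard rate remove this obstacle.

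**Theorem 3.** *Suppose that, for a known $\kappa\ge1$ and an unknown $\lambda>0$,*

$$\lambda(q'-q)\le\ln F(q)-\ln F(q')\le\kappa\lambda(q'-q)\qquad(0\le q\le q').$$

*Then $\mathrm{poly}(N,\Lambda,\kappa,1/\epsilon)$ consumers suffice to achieve $f(\mathbf x)\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\epsilon$. For fixed $\epsilon$, the running time is polynomial in $N,\Lambda,\kappa$ and the input length.*

*Proof:* Rescale costs and budget so that $\lambda=1$. Then $F$ is $\kappa$-Lipschitz. Put $\xi=\epsilon/(n\kappa)$, and use Lemma 1 with $\eta=\epsilon\xi/6$.

We build layers of profiles, starting from the empty profile. To build layer $i$, extend each member of layer $i-1$ by zero or one bundle of product $i$, in all ways that give a profile. Estimate $\hat F$ for each extension, and discard those with $\hat F<\epsilon$. Among the rest, let one profile *replace* all others with the same size and the same $\lfloor\hat F/\eta\rfloor$. Polynomially many profiles are estimated, so we may assume that all estimates are accurate.

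A profile and its replacement have values of $F(c(\cdot))$ that are at least $\epsilon/2$ and differ by at most $3\eta$. Their costs therefore differ by at most $6\eta/\epsilon=\xi$. It follows that $c$ satisfies these linear constraints on $a\ge0$:

- $|a(X)-a(X')|\le\xi$ whenever $X'$ replaces $X$.
- $\kappa(a(X')-a(X))\ge\hat F(X)-\hat F(X')-2\eta$ for all estimated $X,X'$ for which the right side is positive.

Find any solution $a$, and define $\Phi(q)=\max\{\hat F(X):X\text{ estimated},\ a(X)\ge q-n\xi\}$.

Given a profile $S$, add its bundles in product order, making the replacement at each layer. Stop at layer $n$ or at a discarded profile, and call the result $X$. In either case $c(S)\ge c(X)-n\xi$ and $a(S)\ge a(X)-n\xi$. Hence $F(c(S))$ and $\Phi(a(S))$ are both at most $\hat F(X)+2\epsilon+2\eta$.

Both are also at least $\hat F(X)-\epsilon-\eta$. This is trivial if $X$ was discarded. Otherwise it follows from $c(S)\le c(X)+n\xi$ and $a(S)\le a(X)+n\xi$.

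Thus $|F(c(S))-\Phi(a(S))|\le4\epsilon$ for every profile. Round $\Phi$ down to multiples of $\epsilon$. By (2) and Lemma 1(a), the resulting objective $g$ is within $6\epsilon$ of $f$ on every assortment. Apply Lemma 5 and rescale $\epsilon$. $\Box$

## 7. Conclusion

We have shown that the C-MNL model can be optimized without knowing its patience costs, and we have determined the exponent of the required sample size up to a constant factor. The exponent is $1/\epsilon$ under Assumption 2, gains a logarithm without it, and becomes constant under two-sided hazard bounds. Our algorithms rely on enumeration and are not practical as stated. It remains open whether similar guarantees hold when consumers differ in which products they find costly to browse.

## References

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi. 2019. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5).

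Chen, N., A. Li, S. Yang. 2020. Revenue maximization and learning in product ranking. arXiv:2012.03800.

Gao, P., Y. Ma, N. Chen, G. Gallego, A. Li, P. Rusmevichientong, H. Topaloglu. 2021. Assortment optimization and pricing under the multinomial logit model with impatient customers: Sequential recommendation and selection. *Operations Research* 69(5).

Gopalan, P., A. Klivans, R. Meka. 2010. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hegedűs, T. 1995. Generalized teaching dimensions and the query complexity of learning. *Proceedings of COLT*.

Maass, W., G. Turán. 1994. How fast can a threshold gate learn? *Computational Learning Theory and Natural Learning Systems*, Vol. 1. MIT Press.

Messana, R., R. Chen, A. Lodi, A. Ceselli. 2024. Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090.

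Patt-Shamir, B., D. Rawitz. 2012. Vector bin packing with multiple-choice. *Discrete Applied Mathematics* 160.

Tang, S., J. Yuan. 2020. Assortment optimization with repeated exposures and product-dependent patience cost. arXiv:2002.05321.
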